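\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]

\begin{document}

\title{A short proof of the structure theorem for fully piecewise linear vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Yang represented a piecewise linear function between normed spaces as a linear part plus a finite dimensional part. They deduced that, for a polyhedral ordering cone, the Pareto (resp.\ weak Pareto) solutions of a fully piecewise linear problem form finitely many generalized polyhedra (resp.\ polyhedra), each lying in a Pareto (resp.\ weak Pareto) face of a linear subproblem. We give short, self-contained proofs of both theorems in full generality. The first holds because a continuous function with finitely many values on a connected space is constant. The second is read off from the signs of finitely many affine functions. We use no measure theory, no scalarization, and neither the Minkowski--Weyl theorem nor the Arrow--Barankin--Blackwell theorem.
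\end{abstract}

\section{Introduction}
The solution sets of a finite dimensional linear vector optimization problem are unions of faces of the feasible polyhedron. This fact goes back to Arrow, Barankin and Blackwell \cite{ABB} (see also \cite{Luc}), and we call it Theorem ABB. The present note concerns its counterpart for piecewise linear data.

Let $X$ and $Y$ be real normed spaces, and write $\overline{1m}:=\{1,\dots,m\}$. All affine maps below are continuous. A \emph{polyhedron} is the solution set of finitely many affine inequalities $\alpha(x)\le0$; for a \emph{generalized polyhedron}, some of the inequalities may be strict. A \emph{face} of a polyhedron is the set of maximizers of an affine function over it. We call $f:X\to Y$ piecewise linear, and write $f\in\mathcal{PL}(X,Y)$, if there are nonempty polyhedra $P_i$, continuous linear operators $T_i:X\to Y$ and vectors $b_i\in Y$ with
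\begin{equation}\label{pl}
X=\bigcup_{i=1}^mP_i,\qquad f(x)=T_ix+b_i\quad(x\in P_i,\ i\in\overline{1m}).
\end{equation}
The $P_i$ may overlap and may have empty interior. Such an $f$ is continuous, since it is continuous on each member of a finite closed cover.

Given $f\in\mathcal{PL}(X,Y)$, $\varphi_1,\dots,\varphi_l\in\mathcal{PL}(X,\mathbb{R})$ and a closed convex cone $C\subset Y$, the fully piecewise linear problem is
\begin{equation}\tag{PLP}
C\text{-}\min f(x)\quad\text{subject to}\quad x\in A:=\{x\in X:\ \varphi_j(x)\le0\ \ \forall j\in\overline{1l}\}.
\end{equation}
Fix any representation (\ref{pl}) for which also $\varphi_j(x)=\langle x_{ij}^*,x\rangle-c_{ij}$ on $P_i$, where $x_{ij}^*\in X^*$ and $c_{ij}\in\mathbb{R}$. One is obtained by intersecting the covers of the individual functions. Then $A$ is the union of the polyhedra $A_i:=A\cap P_i$, and the linear subproblem (LP)$_i$ is to minimize $T_ix+b_i$ over $A_i$ with respect to $C$. For $K\subset Y$, put
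$$S(K):=\{x\in A:\ f(x)\notin f(A)+K\},\qquad S_i(K):=\{x\in A_i:\ f(x)\notin f(A_i)+K\}.$$
The Pareto and weak Pareto solution sets of (PLP) are
$$S:=S(C\setminus\{0\})\qquad\text{and}\qquad S^w:=S({\rm int}(C)).$$
A face of $A_i$ is a \emph{Pareto face} of (LP)$_i$ if it lies in $S_i(C\setminus\{0\})$, and a \emph{weak Pareto face} if it lies in $S_i({\rm int}(C))$.

For a polyhedral feasible set, the structure of $S^w$ was found by Zheng and Yang \cite{ZY08}, and that of $S$, for finite dimensional $Y$ and pointed polyhedral $C$, by Yang and Yen \cite{YY}. Fang, Meng and Yang \cite{FMY} allowed discontinuous objectives. Luan \cite{Luan} treated locally convex spaces by means of a Minkowski--Weyl representation; there efficiency is defined by $C\setminus(-C)$, which differs from $C\setminus\{0\}$ for every polyhedral cone in an infinite dimensional space. For (PLP) itself, Zheng and Yang \cite{ZY} obtained two main results. (All references to \cite{ZY} are to the arXiv version.)
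\begin{itemize}
\item The \emph{representation theorem} \cite[Theorems 3.1 and 3.2]{ZY}, which is Theorems \ref{inc} and \ref{rep} below. Their proof develops irredundant descriptions of polyhedra, and applies Fubini's theorem twice to find a segment that passes from piece to piece through relative interiors of facets.
\item The \emph{structure theorem} \cite[Corollary 4.2]{ZY}, which is Theorem \ref{main} below. Their proof passes to a finite dimensional problem, analyses its two optimal value sets separately, and then uses Theorem ABB and a result on convex sets covered by faces.
\end{itemize}
We prove both in three short steps.

\smallskip\noindent
{\bf Step 1} (Increments): If translation by $h$ preserves every $P_i$, then the continuous function $x\mapsto f(x+h)-f(x)$ takes finitely many values and so is constant. This gives the representation theorem.

\smallskip\noindent
{\bf Step 2} (Elimination): Eliminating $u$ from the condition ``some feasible $u$ is better than $x$'' shows that optimality of $x$ depends only on the signs of finitely many affine functions at $x$. Step 1 is what allows the requirement $f(u)\neq f(x)$ to be expressed by finitely many signs.

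\smallskip\noindent
{\bf Step 3} (Faces): Signs also determine the smallest face of $A_i$ containing $x$, and optimality for (LP)$_i$ spreads from $x$ to that whole face.

\smallskip
The two lemmas of Section 2 are classical in substance, and we prove them in full. Lemma \ref{elim} is Fourier--Motzkin elimination in the form used for semilinear sets (cf.\ \cite{Dr,FR}). The related fact that linear images of generalized polyhedra are generalized polyhedra was applied to Pareto sets in \cite{FMY}, the work closest to Step 2. Lemma \ref{face} is a version of the rule that a face with an efficient relative interior point is efficient (cf.\ \cite{Luc}). Splitting off the lineality space of a piecewise affine map is also familiar in finite dimensions (cf.\ \cite[Chapter 2]{Sch}). Our contribution is the increment argument of Section 3 and the observation, in Section 4, that with it these two lemmas yield the whole structure theorem. At the end we also recover the convex case and the finite dimensional reduction of \cite{ZY}, correcting one condition in the latter.

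\section{Polyhedra and semilinear sets in normed spaces}
A finite family of real affine functions on a normed space divides the space into finitely many nonempty \emph{cells}: two points share a cell when each function has the same sign ($-$, $0$ or $+$) at both. A union of cells is called \emph{semilinear}, and the family is said to \emph{determine} it. Any larger finite family determines it too. We record three immediate facts.
\begin{itemize}
\item[(a)] A cell $G$ is a generalized polyhedron, and ${\rm cl}(G)$ is the polyhedron obtained by making its strict inequalities weak. Indeed, if $z$ solves the weak system and $z_0\in G$, then $(1-t)z+tz_0\in G$ for $0<t\le1$.
\item[(b)] Polyhedra are semilinear. So is the interior of a nonempty polyhedron, which is obtained by making the nonconstant inequalities strict.
\item[(c)] Semilinearity is preserved by finite unions, finite intersections and complements (merge the families), and by inverse images under affine maps (compose the family with the map).
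\end{itemize}

\begin{lem}\label{elim}
If $X$ and $U$ are normed spaces and $E\subset X\times U$ is semilinear, then the projection of $E$ to $X$ is semilinear.
\end{lem}

\begin{proof}
The functions determining $E$ involve $u\in U$ only through one linear map $U\to\mathbb{R}^n$. This map attains all its values on some finite dimensional subspace, so we may replace $U$ by that subspace. Removing one coordinate at a time, we may assume $U=\mathbb{R}$.

After multiplication by nonzero constants, each determining function has the form $\alpha_r(x)$ or $u-\beta_s(x)$. Let $x$ and $x'$ share a cell of the family consisting of all $\alpha_r$ and all $\beta_s-\beta_{s'}$. Then the lists $(\beta_s(x))_s$ and $(\beta_s(x'))_s$ are ordered in the same way, ties included. Hence for each $u\in\mathbb{R}$ there is $u'\in\mathbb{R}$ such that $u'-\beta_s(x')$ has the sign of $u-\beta_s(x)$ for every $s$, and then $(x,u)\in E$ implies $(x',u')\in E$. So this family determines the projection.
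\end{proof}

For a polyhedron $P=\{z\in X:\ \alpha_r(z)\le0\ \ \forall r\in\overline{1n}\}$ and $x\in P$, put
$$I(x):=\{r:\ \alpha_r(x)=0\},\qquad F(P,x):=\{z\in P:\ \alpha_r(z)=0\ \ \forall r\in I(x)\}.$$
The closed set $F(P,x)$ contains $x$. It is a face of $P$, being the set of maximizers of $\sum_{r\in I(x)}\alpha_r$. Only finitely many such faces occur as $x$ varies.

\begin{lem}\label{face}
Let $f:X\to Y$ agree with an affine map on $P$, let $\Omega\subset Y$ be a convex set containing $f(P)$, and let $K\subset Y$ satisfy $tK\subset K$ for all $t>0$. If $x\in P$ and $f(x)\notin\Omega+K$, then $f(z)\notin\Omega+K$ for every $z\in F(P,x)$.
\end{lem}

\begin{proof}
Let $z\in F(P,x)$. For small $t>0$ the point $w:=x+t(x-z)$ lies in $P$, because $\alpha_r(w)=0$ for $r\in I(x)$ and $\alpha_r(x)<0$ for the other $r$. If $f(z)=\omega+k$ with $\omega\in\Omega$ and $k\in K$, then
$$f(x)=\frac{f(w)+tf(z)}{1+t}=\frac{f(w)+t\omega}{1+t}+\frac{t}{1+t}\,k\in\Omega+K,$$
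contrary to the assumption.
\end{proof}

\section{Representation of piecewise linear functions}
For a nonempty polyhedron $P$, let ${\rm lin}(P):=\{h:\ P+\mathbb{R}h\subset P\}$. This is the common kernel of the linear parts of the inequalities defining $P$, so it is a closed subspace of finite codimension.

\begin{them}\label{inc}
Let $f$ satisfy (\ref{pl}). Then $X_f:=\bigcap_{i=1}^m{\rm lin}(P_i)$ is a closed subspace of finite codimension in $X$, and
$$f(x+h)-f(x)=T_1h=\dots=T_mh\qquad\forall x\in X,\ h\in X_f.$$
\end{them}

\begin{proof}
The first assertion holds because it holds for each ${\rm lin}(P_i)$. Fix $h\in X_f$. If $x\in P_i$ then $x+h\in P_i$, and so $f(x+h)-f(x)=T_ih$. Thus the continuous function $x\mapsto f(x+h)-f(x)$ maps the connected space $X$ onto the finite set $\{T_1h,\dots,T_mh\}$, which must be a single point.
\end{proof}

\begin{them}\label{rep}
Let $f$ satisfy (\ref{pl}), let $X_1\subset X_f$ be a closed subspace of finite codimension in $X$ (for instance $X_f$), and write $X=X_1\oplus X_2$. Then there are a continuous linear $T:X_1\to Y$, a finite dimensional subspace $Y_2\subset Y$ and $g\in\mathcal{PL}(X_2,Y_2)$ with
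$$f(x_1+x_2)=Tx_1+g(x_2)\qquad\forall x_1\in X_1,\ x_2\in X_2.$$
The graph of $g$ is a finite union of polyhedra in $X_2\times Y_2$.
\end{them}

\begin{proof}
Take $T:=T_1|_{X_1}$, $g:=f|_{X_2}$ and $Y_2:=\sum_{i=1}^m(T_i(X_2)+\mathbb{R}b_i)$, and apply Theorem \ref{inc}. The graph of $g$ is the union of the sets $\{(x,y)\in X_2\times Y_2:\ x\in P_i,\ y=T_ix+b_i\}$, which are polyhedra since $\dim(Y_2)<\infty$.
\end{proof}

\noindent{\bf Remark.} In the statement of \cite[Theorem 3.1]{ZY}, $X_f$ is written as ${\rm lin}(\bigcap_iP_i)$. The space used in the proof there is the one above, and the two agree whenever $\bigcap_iP_i\neq\emptyset$.

\section{Elimination method for the solution sets of (PLP)}
Let $X_1:=\{h\in X_f:\ \langle x_{ij}^*,h\rangle=0\ \ \forall i,j\}$, and take $X_2$, $T$, $Y_2$ and $g$ from Theorem \ref{rep}. With $W:=T(X_1)$ and $V:=W+Y_2$, we have
\begin{equation}\label{inv}
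A+X_1=A,\qquad f(X)\subset V,\qquad f(x+h)=f(x)+Th\quad(x\in X,\ h\in X_1).
\end{equation}

\begin{lem}\label{semi}
If $C$ is polyhedral, then $S^w$ and $S$ are semilinear.
\end{lem}

\begin{proof}
For any $K\subset Y$, the set $S(K)$ is the complement in $A$ of the projection to the first factor of
$$\bigcup_{i,j\in\overline{1m}}\{(x,u)\in A_i\times A_j:\ T_ix+b_i-T_ju-b_j\in K\}.$$
By (b), (c) and Lemma \ref{elim}, $S(K)$ is therefore semilinear whenever $K$ is. This settles $S^w=S({\rm int}(C))$.

Now consider $S$. If $Th\in C\setminus\{0\}$ for some $h\in X_1$, then every $x\in A$ has $x-h\in A$ and $f(x)=f(x-h)+Th$, so $S=\emptyset$. Otherwise $W$ meets the finite codimensional subspace ${\rm lin}(C)\subset C$ only at $0$. Hence $W$ is finite dimensional, and so is $V$. Extend a basis of $V^*$ to continuous functionals on $Y$ by the Hahn--Banach theorem. Their common kernel $M$ is a polyhedron with $M\cap V=\{0\}$. Since all differences $f(x)-f(u)$ lie in $V$, we have $S=S(C\setminus M)$, and $C\setminus M$ is semilinear.
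\end{proof}

We can now prove the structure theorem. The empty set counts as an empty union.

\begin{them}\label{main}
Let the ordering cone $C$ be polyhedral. Then:\\
(i) $S^w$ is a finite union of polyhedra, each lying in a weak Pareto face of some {\rm (LP)}$_i$.\\
(ii) $S$ is a finite union of generalized polyhedra, each lying in a Pareto face of some {\rm (LP)}$_i$.
\end{them}

\begin{proof}
Let $K$ be ${\rm int}(C)$ or $C\setminus\{0\}$. By Lemma \ref{semi}, $S(K)$ is a union of cells of a finite family, which we enlarge to include the functions defining $A_1,\dots,A_m$. Take a cell $G\subset S(K)$, a point $x\in G$ and an index $i$ with $x\in A_i$. The functions defining $A_i$ have constant signs on $G$, so $G\subset F(A_i,x)$. Since $f(x)\notin f(A_i)+K$, Lemma \ref{face} with $P=A_i$ and $\Omega=f(A_i)$ gives
$$G\subset F(A_i,x)\subset S_i(K).$$
In view of (a), this proves (ii).

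For (i), note that $S^w=A\setminus f^{-1}(f(A)+{\rm int}(C))$ is closed, as is $F(A_i,x)$. So each $G$ may be replaced by ${\rm cl}(G)$, which is a polyhedron by (a).
\end{proof}

The rest of this section is not needed for the theorems above; it shows that the companion results of \cite{ZY} follow just as quickly. First, another choice of $\Omega$ in Lemma \ref{face} gives \cite[Theorem 4.4]{ZY}, where $C$ need not be polyhedral, together with its Pareto analogue.

\begin{them}\label{convex}
If $f(A)+C$ is convex, then $S^w$ is a finite union of weak Pareto faces of the problems {\rm (LP)}$_i$. If in addition $C\cap(-C)=\{0\}$, then $S$ is a finite union of Pareto faces of these problems.
\end{them}

\begin{proof}
Let $K$ be ${\rm int}(C)$ in the first case and $C\setminus\{0\}$ in the second. Then $C+K=K$, so the convex set $\Omega:=f(A)+C$ satisfies $\Omega+K=f(A)+K$. For $x\in S(K)\cap A_i$, Lemma \ref{face} yields $x\in F(A_i,x)\subset S(K)\cap A_i\subset S_i(K)$. Hence $S(K)$ is the union of these finitely many faces.
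\end{proof}

Next, write $V=W\oplus Z$ algebraically, so that $\dim(Z)<\infty$, and let $\Pi:V\to Z$ be the projection along $W$. Put $C_Z:=\Pi(V\cap C)$, $\hat f:=\Pi\circ g$ and $\hat A:=A\cap X_2$. The reduced problem of \cite{ZY} is to minimize $\hat f:X_2\to Z$ over $\hat A$ with respect to $C_Z$. Denote its Pareto and weak Pareto solution sets by $\hat S$ and $\hat S^w$.

\begin{pro}\label{red}
For every closed convex cone $C$:\\
(i) If $V\cap{\rm int}(C)=\emptyset$ then $S^w=A$; otherwise $S^w=X_1+\hat S^w$.\\
(ii) If $W\cap C\neq\{0\}$ then $S=\emptyset$; otherwise $S=X_1+\hat S$.
\end{pro}

\begin{proof}
By (\ref{inv}), $A=X_1+\hat A$, and for $x=x_1+x_2$ with $(x_1,x_2)\in X_1\times\hat A$ we have $f(x)-f(A)=W+\hat f(x_2)-\hat f(\hat A)$. Hence
$$x\in S(K)\iff\hat f(x_2)\notin\hat f(\hat A)+\hat K,\qquad\text{where }\hat K:=\Pi(V\cap K).$$
For $K={\rm int}(C)$, the set $\hat K\subset C_Z$ is convex and open in $Z$. If there is $k\in V\cap K$, then $\Pi(c)+t\Pi(k)\in\hat K$ for all $c\in V\cap C$ and $t>0$. In that case $\hat K$ is dense in $C_Z$ and so equals ${\rm int}_Z(C_Z)$; otherwise it is empty. This gives (i). For $K=C\setminus\{0\}$, the set $\hat K$ contains $0$ if $W\cap C\neq\{0\}$, and equals $C_Z\setminus\{0\}$ otherwise. This gives (ii).
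\end{proof}

The corresponding formulas for the optimal value sets follow from $f(X_1+E)=W+\hat f(E)$ for $E\subset X_2$.

\medskip
\noindent{\bf Remark.} Part (i) is \cite[Theorem 4.1]{ZY}. Part (ii) corrects Corollary 4.1 of the arXiv version of \cite{ZY}, which asserts that $S=\emptyset$ whenever $C_Z\neq V\cap C$. For a counterexample, let $X=Y=\mathbb{R}^2$, $f(x)=x$, $C=\mathbb{R}^2_+$ and $\varphi_1(s,t)=-s-t$, and let $P_1$, $P_2$ be the closed half-planes bounded by $L:=\{(s,t):\ s+t=0\}$. Then $W=L$, $V=\mathbb{R}^2$ and $Z$ is a line, so $C_Z\neq V\cap C$, yet $S=L$. The proof of Theorem \ref{main} above does not use the reduced problem and is unaffected.

\end{document}
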